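\documentclass[11pt, oneside, letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Strength of Cancellation in Aggregation Cuts\\ for Mixed Integer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which multipliers are needed to approximate the \emph{aggregation closure} of a mixed integer program $Ax\le b$, $0\le x\le u$, whose columns may contain both signs. Call a multiplier vector \emph{cancelling} if it is determined, up to scaling, by the rows it uses and the variables it eliminates. Up to scaling there are finitely many. We show that their cuts $3$-approximate the aggregation closure whenever the origin and the unit vectors of the integer variables are feasible. If instead the integer columns are non-positive, as in fixed-charge problems, they give a $2$-approximation for all right-hand sides and all non-negative costs. A cut-by-cut form of the second bound holds for every program. Both constants are tight. Conversely, once the columns with both signs are fixed, a closed cone of multipliers guarantees a finite factor on either class only if it contains every cancelling multiplier. For both classes this determines, from the sign pattern alone, which sets of rows have to be aggregated, and so answers a question of Bodur et al.
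\end{abstract}

\section{Introduction}

Bodur et al.~\cite{bodur} began the theoretical study of \emph{aggregation cuts}. To generate such a cut, one takes a non-negative combination of the rows of a formulation, keeps the variable bounds, and derives a valid inequality for the resulting knapsack set. These cuts together define the \emph{aggregation closure}. For packing and covering integer programs (IPs), the paper \cite{bodur} shows that cuts from the original rows already give a $2$-approximation of this closure, while for general IPs they give no finite factor. Its authors ask whether, for general IPs, the sign pattern of the matrix can be used to restrict the multipliers and still approximate the closure well \cite[Section 3]{bodur}.

Dey, Iroume and Wang \cite{diw} conjectured that aggregation is weak for packing and covering because no variable can cancel; see also \cite{survey}. As evidence, they extended the factor $2$ to \emph{sign-pattern IPs}, in which no column contains both signs. They also showed that the analogous statement for multi-row cuts is false. Practice points the same way: the heuristic of Marchand and Wolsey \cite{mw} and the recent method of Xu, Mexi and Bestuzheva \cite{xu} both search for multipliers that eliminate variables. Andersen and Weismantel \cite{aw} study related questions for split cuts. Polyhedrality of the aggregation closure is known for packing and covering IPs \cite{ppp,dglz}, and finite sets of multipliers are known to suffice for Gomory mixed-integer cuts \cite{becu}. We know of no earlier guarantee, relative to all aggregation cuts, for a rule that selects multipliers when cancellation can occur.

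Upper bounds are essential to this question. The paper \cite{diw} considers pure IPs without upper bounds, and assumes that $b\ge0$ and $A_{ij}\le b_i$. Under these assumptions every aggregated row is a one-row sign-pattern IP, whatever the signs in $A$. So the proof in \cite{diw} gives the factor $2$ whether or not cancellation occurs. With bounds the situation changes. Let $x\in[0,1]$, $w\ge0$ and $y\in\{0,1\}$. Neither of the rows $x\le w$ and $w\le My$ yields a cut, but their sum yields $x\le y$.

In this paper, we consider mixed integer programs (MIPs) with bounds, and we identify the multipliers that matter. They are the finitely many that are determined by the variables they cancel. We prove that they suffice up to a factor of $3$ when the assumptions $b\ge0$ and $A_{ij}\le b_i$ hold for the integer columns, with no condition on signs. They suffice up to a factor of $2$ for a class that includes covering IPs and the standard models of fixed-charge network design, facility location and lot sizing. On both classes none of them can be left out. In this sense cancellation accounts for all of the strength of one-row aggregation, up to a constant factor. We also show that some hypothesis is needed: if the condition $A_{ij}\le b_i$ is relaxed by any amount, then no proper closed cone of multipliers guarantees a finite factor.

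Section~\ref{sec:def} contains the definitions and the statements of the results. Section~\ref{sec:proofs} contains the proofs.

\section{Definitions and statement of results}\label{sec:def}

\subsection{Definitions}

We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$th unit vector, $\one$ for the all-ones vector, and $A_j$ for the $j$th column of $A$. We let $t^+=\max\{t,0\}$ and $t^-=(-t)^+$, componentwise for vectors. Multipliers and coefficient vectors are row vectors. For $S\subseteq\R^n$ we let $\alpha S=\{\alpha x\mid x\in S\}$. A \emph{cone} is a set closed under non-negative scaling. It need not be convex, so a finite union of rays is a closed cone.

\subsubsection{Two classes of MIPs}

A \emph{program} is a system with rational data,
\[
P=\{x\in B\mid Ax\le b\},\qquad B=\{x\in\R^n\mid 0\le x\le u\},
\]
together with the set $I\subseteq[n]$ of its integer variables. The matrix $A$ has $m$ rows. Each $u_j$ is positive and may be infinite, and the finite bounds of integer variables are integers. An equation is written as two inequalities.

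\begin{definition}
A program is \emph{normalized} if $b\ge0$ and $A_{ij}\le b_i$ for all $i\in[m]$ and $j\in I$. It is of \emph{capacity type} if $A_{ij}\le0$ for all $i\in[m]$ and $j\in I$.
\end{definition}

Thus $P$ is normalized when it contains $0$ and $e_j$ for all $j\in I$. In a program of capacity type, raising an integer variable only relaxes the rows, and $b$ is arbitrary. Neither definition restricts the continuous columns.

\subsubsection{Cancelling multipliers}

A column is \emph{mixed} if it has a positive entry and a negative entry. The \emph{mixed part} of $P$ is the $m\times q$ matrix $G$ formed by the mixed columns of $A$. For $\lambda\in\R^m_+$ let
\[
R(\lambda)=\{i\in[m]\mid\lambda_i>0\},\qquad Z(\lambda)=\{j\in[q]\mid\lambda G_j=0\}.
\]

\begin{definition}
A non-zero $\lambda\in\R^m_+$ is a \emph{cancelling multiplier} of $G$ if every solution $\mu\in\R^m$ of
\[
\mu_i=0\quad(i\notin R(\lambda)),\qquad \mu G_j=0\quad(j\in Z(\lambda))
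\]
is a multiple of $\lambda$.
\end{definition}

In words, a cancelling multiplier that uses $r$ rows eliminates $r-1$ columns that are linearly independent on those rows. Hence $r\le\rank(G)+1$, and up to scaling there are at most $\binom{m+q}{q+1}$ cancelling multipliers. They do not depend on $b$, $u$, $I$ or the other columns. The unit vectors are always cancelling, and for $q=0$ there are no others, up to scaling.

\subsubsection{Closures}

\begin{definition}
For $\lambda\in\R^m_+$ and $\Lambda\subseteq\R^m_+$ let
\begin{align*}
P^I(\lambda)&:=\conv\{x\in B\mid \lambda Ax\le\lambda b,\ x_j\in\Z\ \ \forall j\in I\},\\
\A_\Lambda(P)&:=P\cap\bigcap_{\lambda\in\Lambda}P^I(\lambda).
\end{align*}
An \emph{aggregation cut} is an inequality valid for some $P^I(\lambda)$. The \emph{aggregation closure} $\A(P)$ is obtained by taking $\Lambda=\R^m_+$. The \emph{cancellation closure} $\C(P)$ is obtained by taking $\Lambda$ to be the set of cancelling multipliers of the mixed part of $P$.
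\end{definition}

Clearly $\A(P)\subseteq\C(P)$. When there are no mixed columns, $\C(P)$ is the original $1$-row closure of \cite{bodur,diw}.

\subsection{Statement of results}

The first result uses the notion of approximation of \cite{diw}.

\begin{theorem}\label{thm:three}
If $P$ is normalized, then $\C(P)\subseteq3\A(P)$. The constant $3$ is best possible, even for pure integer programs without mixed columns.
\end{theorem}

So for every linear objective, the supremum over $\C(P)$ is at most three times the supremum over $\A(P)$. Moreover, every aggregation cut with right-hand side zero is valid for $\C(P)$.

The next result begins with a bound that needs no hypothesis. Let $\rho_j(x)=\min\{x_j,u_j-x_j\}$ be the distance of $x_j$ from its nearer bound.

\begin{theorem}\label{thm:two}
Let $P$ be any program and let $x\in\C(P)$.
\begin{enumerate}
\item For every aggregation cut $\pi z\le\pi_0$ we have $\pi x\le\pi_0+\sum_{j\in I}|\pi_j|\,\rho_j(x)$.
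\item Suppose that $P$ is of capacity type. Define $\hat x_j=\min\{2x_j,u_j\}$ for $j\in I$ and $\hat x_j=x_j$ for $j\notin I$. Then $\hat x\in\A(P)$. Hence, for every $c\ge0$,
\[
\inf\{cz\mid z\in\A(P)\}\le2\inf\{cz\mid z\in\C(P)\}.
\]
\end{enumerate}
Neither the coefficient $1$ of the sum nor the factor $2$ can be decreased.
\end{theorem}

The continuous variables contribute nothing to the loss in either part. If $G$ is totally unimodular, then by Cramer's rule every cancelling multiplier is a multiple of a $0/1$ vector. So for single-commodity fixed-charge network flow, unweighted sums of rows match all aggregations up to a doubling of the fixed charges.

We now turn to the converse.

\begin{theorem}\label{thm:need}
Let $G$ be a rational $m\times q$ matrix all of whose columns are mixed, and let $\Lambda\subseteq\R^m_+$ be a closed cone. The following are equivalent, where $P$ ranges over the programs with mixed part $G$.
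\begin{enumerate}
\item[(a)] $\Lambda$ contains every cancelling multiplier of $G$.
\item[(b)] For every normalized $P$ there is a finite $\alpha$ such that $\A_\Lambda(P)\subseteq\alpha\A(P)$.
\item[(c)] There is a finite $\alpha$ such that $\A_\Lambda(P)\subseteq\alpha\A(P)$ for every normalized pure integer $P$.
\item[(d)] There is a finite $\alpha$ such that $\inf\{cz\mid z\in\A(P)\}\le\alpha\inf\{cz\mid z\in\A_\Lambda(P)\}$ for every $P$ of capacity type and every $c\ge0$.
\end{enumerate}
\end{theorem}

Thus there is a unique smallest closed cone that guarantees a finite factor, and it already achieves the factors $3$ and $2$. For (b), the proof gives a single program, with $q+2m$ continuous variables and one binary variable, that needs all cancelling multipliers at once. Their number can be exponential. For instance, if $G$ has the columns $e_m-e_j$ for $j<m$, then all $2^{m-1}$ binary vectors with last entry $1$ are cancelling.

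The question of \cite{bodur} concerns rules that see only signs. Let $\Gamma\in\{+,-,0\}^{m\times q}$ have both a $+$ and a $-$ in every column. Call a non-empty set $R\subseteq[m]$ \emph{linked} if there is a tree with vertex set $R$, whose edges are labelled by distinct columns, such that each label has a $+$ at one end of its edge and a $-$ at the other.

\begin{theorem}\label{thm:sign}
Let $\mathcal R$ be a family of subsets of $[m]$, and let $\Lambda$ consist of the multipliers whose support lies in a member of $\mathcal R$. If every linked set lies in a member of $\mathcal R$, then the bounds of Theorems~\ref{thm:three} and~\ref{thm:two} hold with $\A_\Lambda(P)$ in place of $\C(P)$ whenever the mixed part of $P$ has sign pattern $\Gamma$. Otherwise there is a matrix $G$ with sign pattern $\Gamma$ for which (b), (c) and (d) of Theorem~\ref{thm:need} all fail.
\end{theorem}

The last result shows that the hypothesis of Theorem~\ref{thm:three} is sharp.

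\begin{theorem}\label{thm:sharp}
Let $m\ge2$ and $\varepsilon>0$, and let $\Lambda\subsetneq\R^m_+$ be a closed cone. There is a binary program $P$ with $m$ strictly positive columns, one strictly negative column, $b=\one$ and $A_{ij}\le1+\varepsilon$, such that $\A_\Lambda(P)\not\subseteq\alpha\A(P)$ for every $\alpha\ge1$.
\end{theorem}

Table~\ref{tab} compares these results with the earlier ones.

\begin{table}[ht]
\centering
\caption{Worst-case factor in approximating $\A(P)$.}\label{tab}
\begin{tabular}{lll}
\hline
Programs & Multipliers & Factor\\
\hline
Packing and covering IPs & unit vectors & $2$ \cite{bodur}\\
Normalized sign-pattern IPs, $u=\infty$ & unit vectors & $2$ \cite{diw}\\
Normalized MIPs & cancelling & $3$\\
MIPs of capacity type & cancelling & $2$\\
Either class, with mixed part $G$ & closed cone missing a cancelling one & $\infty$\\
IPs with $b\ge0$, $A_{ij}\le(1+\varepsilon)b_i$ & any proper closed cone & $\infty$\\
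\hline
\end{tabular}
\end{table}

\begin{remark}
As in \cite{diw}, multi-row cuts behave differently. Take $x\in[0,1]^n$ and $y\in\{0,1\}$, with the rows $x_j\le y$ for $j\in[n]$ and $\sum_jx_j\le1$. This program is in both classes and has no mixed columns. The two aggregated rows $\sum_jx_j\le ny$ and $\sum_jx_j\le1$ together yield the cut $\sum_jx_j\le y$. Given any $k<n$ original rows, choose $S\subseteq[n]$ of size $k$ containing every $j$ for which $x_j\le y$ is among them. The points $(e_j,1)$ for $j\in S$ and $(e_j,0)$ for $j\notin S$ satisfy these rows. So their average $(\frac1n\one,\frac kn)$ survives all cuts from $k$ original rows, although it has $\sum_jx_j=\frac nk\,y$.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:three}}

We write each aggregated row as a sum of cancelling rows between which no further cancellation takes place. We then give a family of inequalities that is preserved under such sums, and show that it approximates the mixed integer hull of a single row. Propositions~\ref{prop:decomp}--\ref{prop:sample} are also used for Theorem~\ref{thm:two}.

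Call a collection of row vectors \emph{conformal} if no coordinate is positive in one of them and negative in another. The first proposition is the classical decomposition into elementary vectors \cite{rock}.

\begin{proposition}\label{prop:decomp}
Every $\lambda\in\R^m_+$ is a finite sum of cancelling multipliers $\lambda^s$ such that the rows $\lambda^sA$ are conformal.
\end{proposition}

\begin{proof}
Consider the vectors $\mu\ge0$ that satisfy $\mu G_j\ge0$ whenever $\lambda G_j\ge0$, and $\mu G_j\le0$ whenever $\lambda G_j\le0$. They form a pointed polyhedral cone containing $\lambda$. So $\lambda$ is a sum of non-zero vectors $\lambda^s$ on its extreme rays. Each $\lambda^s$ satisfies $m-1$ linearly independent equations of the form $\mu_i=0$ or $\mu G_j=0$, and is therefore cancelling. The rows $\lambda^sA$ are conformal on the mixed columns by construction, and on the other columns because $\lambda^s\ge0$.
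\end{proof}

Assume for now that all bounds are finite. For a row $az\le\beta$ let
\[
K(a,\beta)=\conv\{z\in B\mid az\le\beta,\ z_j\in\Z\ \ \forall j\in I\}.
\]
For a vertex $v$ of $B$, put $\delta=av-\beta$, and put $g_j=a_j^+$ if $v_j=u_j$ and $g_j=a_j^-$ if $v_j=0$. When $\delta>0$, the \emph{knapsack-cover inequality} of $v$ is
\begin{equation}\label{eq:kc}
\sum_{j\in I}\min\{g_j,\delta\}\,|x_j-v_j|+\sum_{j\notin I}g_j\,|x_j-v_j|\ \ge\ \delta.
\end{equation}
It is linear on $B$. Let $Q(a,\beta)$ be the set of $x\in B$ that satisfy all these inequalities. For covering rows they are the inequalities of Carr et al.~\cite{carr}, which are also the main tool for covering IPs in \cite{bodur}.

\begin{proposition}\label{prop:sum}
We have $K(a,\beta)\subseteq Q(a,\beta)$. If the rows $a^s$ are conformal and $x\in B$ lies in $Q(a^s,\beta^s)$ for every $s$, then $x\in Q(\sum_sa^s,\sum_s\beta^s)$.
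\end{proposition}

\begin{proof}
Let $z\in B$ be integer on $I$ with $az\le\beta$. Then $\delta\le a(v-z)\le\sum_jg_j|z_j-v_j|$. If some $j\in I$ with $g_j>\delta$ has $z_j\ne v_j$, then its term in \eqref{eq:kc} is at least $\delta$. Otherwise the left side of \eqref{eq:kc} equals $\sum_jg_j|z_j-v_j|$. This proves the inclusion.

For the second claim, fix a vertex $v$. Let $g^s,\delta^s$ be the data of row $s$, and let $g,\delta$ be the data of the sum, with $\delta>0$. Then $\delta=\sum_s\delta^s$, and conformality gives $g=\sum_sg^s$. Let
\[
T=\{j\in I\mid g_j>\delta\},\qquad p=\sum_{j\in T}|x_j-v_j|.
\]
Inequality \eqref{eq:kc} for the sum reads $\sum_{j\notin T}g_j|x_j-v_j|\ge\delta(1-p)$, which is trivial if $p\ge1$. If $p<1$, then for every $s$ we have
\[
\sum_{j\notin T}g^s_j|x_j-v_j|\ge\delta^s(1-p).
\]
This is trivial when $\delta^s\le0$. When $\delta^s>0$ it follows from \eqref{eq:kc} for row $s$, whose coefficients are at most $\delta^s$ on $T$ and at most $g^s_j$ elsewhere. Adding over $s$ proves the claim.
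\end{proof}

To place a point in $K(a,\beta)$, we first choose some integer variables at random. We then distribute the other variables over the outcomes, using the following proposition. For a set $S$ of indices with $a_j>0$, write $\kappa(S)=\sum_{j\in S}a_ju_j$.

\begin{proposition}\label{prop:flow}
Let $a_j>0$ and $x_j\ge0$ for $j\in J$. Let $p_s>0$ and $W_s\ge0$ be given for finitely many $s$. Suppose that
\[
\sum_{j\in S}a_jx_j\le\sum_sp_s\min\{W_s,\kappa(S)\}\qquad\forall S\subseteq J.
\]
Then $x_J=\sum_sp_s\xi^s$ for some vectors $0\le\xi^s\le u_J$ with $a_J\xi^s\le W_s$.
\end{proposition}

\begin{proof}
Build a network with an arc of capacity $a_jx_j$ from the source to each $j$, an arc of capacity $p_sa_ju_j$ from each $j$ to each $s$, and an arc of capacity $p_sW_s$ from each $s$ to the sink. Among the cuts whose source side meets $J$ in $S$, the least capacity is
\[
\sum_{j\in J\setminus S}a_jx_j+\sum_sp_s\min\{W_s,\kappa(S)\}.
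\]
By the max-flow min-cut theorem, some flow $f$ saturates all source arcs. Take $\xi^s_j=f_{js}/(p_sa_j)$.
\end{proof}

The random choice is systematic sampling \cite{madow} in order of size, which is a continuous form of the bucketing argument of \cite{carr}.

\begin{proposition}\label{prop:sample}
Let $H$ be a finite set, let $w,r\in\R^H_+$, and let $F(t)=\sum_{l\in H}\min\{w_l,t\}\,r_l$. There are random vectors $Y',Y''\in\Z^H_+$ whose sum $Y$ satisfies $\E Y=r$ and $Y\le\lceil r\rceil$, such that for all $t,\sigma\ge0$,
\begin{align}
\E\min\{wY',t\}+\E\min\{\sigma+wY'',t\}&\ \ge\ \min\{t,\sigma+F(t)\},\label{eq:pack}\\
\E\min\{wY,t\}&\ \ge\ \min\{t,F(t)/2\}.\label{eq:cover}
\end{align}
\end{proposition}

\begin{proof}
Starting at $0$, place consecutive half-open intervals of lengths $r_l$ on the line, in order of non-increasing $w_l$. Let $\theta$ be uniform on $[0,1)$. Let $Y'_l$ indicate whether $\theta$ lies in interval $l$, and let $Y''_l$ count the points $\theta+1,\theta+2,\dots$ in that interval. Then $\E Y=r$ and $Y\le\lceil r\rceil$.

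Fix $t$. Replacing each $w_l$ by $\min\{w_l,t\}$ preserves the order and $F(t)$, and does not increase the left sides. So assume that $w_l\le t$ for all $l$. Then $wY'\le t$ and $\E\,wY=F(t)$. Let $\omega(\tau)$ equal $w_l$ on interval $l$, and $0$ beyond the last interval. This function is non-increasing. Hence, for any $\theta,\theta'\in[0,1)$,
\begin{equation}\label{eq:interlace}
wY''(\theta')=\sum_{i\ge1}\omega(\theta'+i)\le\sum_{i\ge0}\omega(\theta+i)=wY(\theta).
\end{equation}

If $\sigma+wY''\le t$ always holds, then the left side of \eqref{eq:pack} equals $\sigma+F(t)$. Otherwise \eqref{eq:interlace} shows that $\sigma+wY'+wY''>t$ always holds. The two minima on the left then add up to at least $t$ in every outcome. This proves \eqref{eq:pack}.

If $wY\ge t$ always holds, then the left side of \eqref{eq:cover} equals $t$. Otherwise \eqref{eq:interlace} shows that $wY''<t$, and so $wY\le2t$, in every outcome. Then $\min\{wY,t\}\ge wY/2$, which proves \eqref{eq:cover}.
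\end{proof}

\begin{proposition}\label{prop:three}
If $\beta\ge0$ and $a_j\le\beta$ for all $j\in I$, then $Q(a,\beta)\subseteq3K(a,\beta)$.
\end{proposition}

\begin{proof}
Write $K=K(a,\beta)$ and let $x\in Q(a,\beta)$. Partition $[n]$ into
\[
J=\{j\mid a_j>0\},\qquad H=I\setminus J,\qquad D=[n]\setminus(I\cup J).
\]
Let $\sigma=\beta-a_Dx_D\ge\beta$, and apply Proposition~\ref{prop:sample} with $w=-a_H$ and $r=x_H$. We claim that
\begin{equation}\label{eq:hall}
\sum_{j\in S}a_jx_j\le\min\{\kappa(S),\ \sigma+F(\kappa(S))\}\qquad\forall S\subseteq J.
\end{equation}
The bound $\kappa(S)$ follows from $x\le u$, and it proves the claim when $\kappa(S)\le\beta$. Otherwise let $v$ equal $u$ on $S$ and $0$ elsewhere. Then $\delta=\kappa(S)-\beta>0$, and \eqref{eq:kc} implies
\[
\sum_{j\in S}a_j(u_j-x_j)+(\sigma-\beta)+F(\delta)\ge\kappa(S)-\beta.
\]
Since $F(\delta)\le F(\kappa(S))$, this gives \eqref{eq:hall}.

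Now apply Proposition~\ref{prop:flow}, listing each outcome of $(Y',Y'')$ twice. Both copies have the probability of the outcome as their weight. One has $W_s=wY'$ and the other has $W_s=\sigma+wY''$. The hypothesis follows from \eqref{eq:hall} and \eqref{eq:pack}. We obtain random vectors $\xi',\xi''$ between $0$ and $u_J$ such that
\[
\E\xi'+\E\xi''=x_J,\qquad a_J\xi'\le wY',\qquad a_J\xi''\le\sigma+wY''.
\]
In the coordinates $(J,H,D)$, let $z'=(\xi',Y',0)$ and $z''=(\xi'',Y'',x_D)$. These points lie in $B$, are integer on $H$, and satisfy
\[
x=\E z'+\E z'',\qquad az'\le0,\qquad az''\le\beta.
\]
It suffices to show that $z'\in K$ and $z''\in2K$ in every outcome, since then $x\in K+2K=3K$ by convexity.

Let $z$ be one of these two points. Consider the polytope of all $\zeta$ such that $a\zeta=az$, $\lfloor z_j\rfloor\le\zeta_j\le\lceil z_j\rceil$ for $j\in I\cap J$, and $\zeta_j=z_j$ for all other $j$. It contains $z$, so it is enough to treat its vertices. A vertex $\zeta$ has at most one fractional coordinate in $I$. If it has none, then $\zeta\in K$, and $K\subseteq2K$ because $0\in K$.

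Otherwise $\zeta=\zeta^0+fe_j$, where $j\in I\cap J$, $0<f<1$, and both $\zeta^0$ and $\zeta^0+e_j$ lie in $B$ and are integer on $I$. We have $\zeta^0\in K$ because $a_j>0$. If $z=z'$, then $a(\zeta^0+e_j)\le a_j\le\beta$. So $\zeta^0+e_j\in K$, and hence $\zeta\in K$. If $z=z''$, we use $0,e_j\in K$ to get $fe_j\in K$, and hence $\zeta\in K+K=2K$.
\end{proof}

We can now prove Theorem~\ref{thm:three}.

\begin{proof}
Let $x\in\C(P)$. We first reduce to finite bounds. For each of the finitely many rays of cancelling multipliers, write $x$ as a convex combination of finitely many mixed integer points of the corresponding relaxation. Replace each infinite $u_j$ by a positive integer that is at least $2x_j$ and at least the $j$th coordinate of all these points. This keeps $x$ in the cancellation closure and leaves $\rho_j(x)$ unchanged. It can only shrink the sets $P^I(\lambda)$. So we may assume that $u$ is finite.

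Propositions~\ref{prop:decomp} and~\ref{prop:sum} now give
\begin{equation}\label{eq:all}
x\in Q(\lambda A,\lambda b)\qquad\forall\lambda\in\R^m_+.
\end{equation}
Up to this point $P$ was arbitrary. If $P$ is normalized, then every aggregated row satisfies the hypothesis of Proposition~\ref{prop:three}. Hence $x/3\in P^I(\lambda)$ for all $\lambda$, which means that $x/3\in\A(P)$.

For tightness, let $k\ge1$ be an integer. Take an integer variable $x\in[0,2k+1]$, binary variables $y_1,\dots,y_{2k+2}$, and the rows
\[
x-2k\sum_{l\in L}y_l\le1\qquad\forall L\subseteq[2k+2],\ |L|=k+2.
\]
This program is normalized and has no mixed columns. The average of its rows is $x\le1+\frac{k(k+2)}{k+1}\sum_ly_l$, and $\frac{k(k+2)}{k+1}<k+1$. Its integer solutions have $x\le1$ if $\sum_ly_l=0$, have $x\le k+1$ if $\sum_ly_l=1$, and always have $x\le2k+1$. Thus $x-k\sum_ly_l\le1$ is an aggregation cut.

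The point with $x=2k+1$ and $y=\frac1{k+2}\one$ lies in the integer hull of every row $L$. To see this, set one uniformly chosen variable in $L$ to $1$ and the rest of $L$ to $0$, and set each variable outside $L$ to $1$ with probability $\frac1{k+2}$. So the point lies in $\C(P)$. The left side of the cut at this point is $1+\frac{2k}{k+2}$, which tends to $3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

Without continuous variables, the next proposition is essentially the factor $2$ for knapsack-cover inequalities \cite{carr,bodur}. The additional point is that the continuous variables do not move. This is needed because their signs in $\lambda A$ vary with $\lambda$, while part 2 of the theorem requires one point that works for all $\lambda$.

\begin{proposition}\label{prop:two}
Let $u$ be finite and let $x\in Q(a,\beta)$. Put $\hat x_j=x_j$ for $j\notin I$. For $j\in I$, put $\hat x_j=x_j+\rho_j(x)$ if $a_j\le0$ and $\hat x_j=x_j-\rho_j(x)$ if $a_j>0$. Then $\hat x\in K(a,\beta)$.
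\end{proposition}

\begin{proof}
The substitution $z_j\mapsto u_j-z_j$ preserves $B$, integrality and the family \eqref{eq:kc}, and it reverses the sign of $a_j$. So we may assume that $a_j\le0$ for $j\in I$ and $a_j\ge0$ for $j\notin I$. Then $\hat x_j=\min\{2x_j,u_j\}$ for $j\in I$. Let
\[
L=\{j\in I\mid2x_j\ge u_j\},\quad H=I\setminus L,\quad J=\{j\mid a_j>0\},\quad\sigma=\beta-a_Lu_L.
\]
Here $\sigma$ may be negative. Apply Proposition~\ref{prop:sample} with $w=-a_H$ and $r=2x_H$, and note that $Y\le\lceil2x_H\rceil\le u_H$. We claim that
\begin{equation}\label{eq:hall2}
\sum_{j\in S}a_jx_j\le\E\min\{\sigma+wY,\kappa(S)\}\qquad\forall S\subseteq J.
\end{equation}
Let $v$ equal $u$ on $S\cup L$ and $0$ elsewhere, so that $\delta=\kappa(S)-\sigma$. If $\delta\le0$, the right side of \eqref{eq:hall2} is $\kappa(S)$ and the claim is clear. If $\delta>0$, then \eqref{eq:kc} reads
\[
\sum_{j\in S}a_j(u_j-x_j)+F(\delta)/2\ge\kappa(S)-\sigma.
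\]
We also have $\sum_{j\in S}a_jx_j\le\kappa(S)=\sigma+\delta$. Together with \eqref{eq:cover}, these two inequalities give
\[
\sum_{j\in S}a_jx_j\le\sigma+\min\{\delta,F(\delta)/2\}\le\sigma+\E\min\{wY,\delta\},
\]
which is \eqref{eq:hall2}.

The case $S=\emptyset$ shows that $\sigma+wY\ge0$ in every outcome of positive probability. Proposition~\ref{prop:flow} therefore gives a random vector $0\le\xi\le u_J$ with $\E\xi=x_J$ and $a_J\xi\le\sigma+wY$. Let $z$ equal $\xi$ on $J$, $Y$ on $H$, $u$ on $L$, and $x$ on the remaining coordinates, which are continuous and have $a_j=0$. Then $z$ lies in $B$, is integer on $I$, and satisfies $az\le\beta$. Finally, $\E z=\hat x$.
\end{proof}

We can now prove Theorem~\ref{thm:two}.

\begin{proof}
As in the proof of Theorem~\ref{thm:three}, we may assume that $u$ is finite, and then \eqref{eq:all} holds. By Proposition~\ref{prop:two}, each $P^I(\lambda)$ contains a point that agrees with $x$ outside $I$ and differs from it by $\rho_j(x)$ in each coordinate $j\in I$. Evaluating a cut at this point gives part 1. If $P$ is of capacity type, then $\lambda A_j\le0$ for all $\lambda\ge0$ and $j\in I$. The point is then $\hat x$ for every $\lambda$, which gives part 2.

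For tightness, take $n\ge3$ binary variables and the rows $\sum_{l\ne i}y_l\ge1$ for $i\in[n]$. There are no mixed columns, and $y=\frac1{n-1}\one$ lies in the integer hull of each row. The sum of the rows yields the cut $\sum_ly_l\ge2$, whereas $\sum_ly_l=\sum_l\rho_l(y)=\frac n{n-1}$. Letting $n\to\infty$ proves both claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:need}}

By Theorems~\ref{thm:three} and~\ref{thm:two}, statement (a) implies the other three. Suppose that a cancelling multiplier $\lambda^*$ is not in $\Lambda$, and scale it so that $\lambda^*\one=1$. Let $R=R(\lambda^*)$ and $Z=Z(\lambda^*)$. Put
\[
\Delta=\sum_{i,j}|G_{ij}|,\qquad M=3\Delta+2,\qquad\bar w=2\sum_{j\in Z}e_j\in\R^q,\qquad\psi(w)=\sum_{j\in[q]}|\lambda^*G_j|\,w_j.
\]
Then $\psi(\bar w)=0$, and $\psi(w)\ge-\lambda^*Gw$ for all $w\ge0$. We first construct a system $Gw+h\le0$, $0\le w\le\bar w$, whose infeasibility is detected by $\lambda^*$ but by no multiplier in $\Lambda$.

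\begin{proposition}\label{prop:hide}
There is a rational vector $h\in\R^m$ with the following properties.
\begin{enumerate}
\item $\gamma:=\lambda^*h>0$, $h\le(\Delta+1)\one$ and $G\bar w+h\le(\Delta+1)\one$.
\item For every $\lambda\in\Lambda$ there is a vector $0\le w^\lambda\le\bar w$ with $\lambda(Gw^\lambda+h)\le0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $f(\lambda)=\sum_{j\in Z}|\lambda G_j|+\sum_{i\notin R}\lambda_i$. Since $\lambda^*$ is cancelling, $f$ vanishes on $\R^m_+$ only at multiples of $\lambda^*$. The set $\{\lambda\in\Lambda\mid\lambda\one=1\}$ is compact and avoids $\lambda^*$. So there is a rational $\gamma\in(0,1]$ such that $f(\lambda)\ge\gamma\,\lambda\one$ for all $\lambda\in\Lambda$. The vector
\[
h=\gamma\one-\sum_{j\in Z}G_j-\sum_{i\notin R}e_i
\]
satisfies part 1. For part 2, let $w^\lambda_j=2$ if $j\in Z$ and $\lambda G_j<0$, and let $w^\lambda_j=0$ otherwise. Then $\lambda(Gw^\lambda+h)=\gamma\,\lambda\one-f(\lambda)\le0$.
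\end{proof}

We now show that (b), (c) and (d) fail.

\begin{proof}
\emph{Statement (b).} Consider the program $P$ given by
\begin{equation}\label{eq:univ}
Gw+x-s-My\one\le0,\qquad w\in\R^q_+,\quad x\in[0,1]^m,\quad s\in\R^m_+,\quad y\in\{0,1\}.
\end{equation}
It is normalized, has mixed part $G$, and depends only on $G$. The inequality
\begin{equation}\label{eq:cut}
\lambda^*(x-s)-\psi(w)-y\le0
\end{equation}
is valid for $P^I(\lambda^*)$. For $y=0$ it follows from the aggregated row, and for $y=1$ it follows from the bounds.

Let $\eta=1/(\Delta+2)$ and $z=\eta\,(\bar w,\ \one+h^+,\ h^-,\ 1)$. Part 1 of Proposition~\ref{prop:hide} shows that $z\in P$. For $\lambda\in\Lambda$ we have
\[
z=\eta\,(\bar w-w^\lambda,\ \one,\ 0,\ 1)+(1-\eta)\cdot\tfrac1{\Delta+1}\,(w^\lambda,\ h^+,\ h^-,\ 0).
\]
Both points in this convex combination satisfy the bounds and have $y\in\{0,1\}$. The first satisfies every row, since $2\Delta+1\le M$. The second satisfies the row aggregated by $\lambda$, by part 2 of Proposition~\ref{prop:hide}. Hence $z\in\A_\Lambda(P)$. The left side of \eqref{eq:cut} at $z$ is $\eta\gamma>0$, so $z\notin\alpha\A(P)$ for every $\alpha>0$.

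\emph{Statement (c).} Let $U$ be a positive integer, and let $P_U$ be the normalized pure integer program
\[
Gw+x-s-MUy\one\le(\Delta+2)\one,\qquad w,s\ge0,\quad0\le x\le U\one,\quad0\le y\le1.
\]
Consider the linear map $(w,x,s,y)\mapsto(Uw,Ux,Us,y)$, which sends $P$ into $P_U$. The image of a point with $y\in\{0,1\}$ is a convex combination of its coordinatewise roundings. Rounding preserves the bounds and changes each row by at most $\Delta+2$. So the map sends $P^I(\lambda)$ into $P_U^I(\lambda)$, and it sends $z$ into $\A_\Lambda(P_U)$. As before,
\[
\lambda^*(x-s)-\psi(w)-Uy\le\Delta+2
\]
is an aggregation cut for $P_U$. Its left side at the image of $z$ is $U\eta\gamma$, which is unbounded as $U\to\infty$.

\emph{Statement (d).} For rational $\varepsilon\in(0,1)$, let $P'$ be the program of capacity type
\[
Gw-(M/\varepsilon)\,y\one\le-h,\qquad w\in\R^q_+,\quad y\in\{0,1\}.
\]
When $y=0$, the row aggregated by $\lambda^*$ gives $\psi(w)\ge\gamma$. So the objective $y+\psi(w)/\gamma$, which has non-negative coefficients, is at least $1$ on $\A(P')$. The point $(\bar w,\varepsilon)$ lies in $P'$ and has objective value $\varepsilon$. For $\lambda\in\Lambda$ it equals $(1-\varepsilon)(w^\lambda,0)+\varepsilon(w',1)$, where
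\[
w'=\big(\bar w-(1-\varepsilon)w^\lambda\big)/\varepsilon\in[0,2/\varepsilon]^q.
\]
The point $(w^\lambda,0)$ satisfies the row aggregated by $\lambda$. The point $(w',1)$ satisfies every row, since $2\Delta/\varepsilon+\Delta+1\le M/\varepsilon$. Hence $(\bar w,\varepsilon)\in\A_\Lambda(P')$, and (d) would require $\alpha\ge1/\varepsilon$ for every such $\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sign}}

The set $\Lambda$ is a closed cone, and $\A_\Lambda(P)\subseteq\C(P)$ whenever $\Lambda$ contains all cancelling multipliers. So the theorem follows from Theorems~\ref{thm:three}--\ref{thm:need} and the next proposition.

\begin{proposition}
A set $R\subseteq[m]$ is linked if and only if it is the support of a cancelling multiplier of some rational matrix with sign pattern $\Gamma$.
\end{proposition}

\begin{proof}
Singletons have both properties, so let $|R|\ge2$. Suppose that $\lambda$ is a cancelling multiplier of such a matrix $G$, with support $R$. There are $|R|-1$ columns $j\in Z(\lambda)$ for which the vectors $v^j=(\lambda_iG_{ij})_{i\in R}$ are linearly independent. The entries of $v^j$ sum to zero. Hence $v^j$ is a non-negative combination of vectors $e_i-e_{i'}$ with $i,i'\in R$ and $G_{ij}>0>G_{i'j}$. Take a non-zero maximal minor of the matrix with columns $v^j$, and expand it by multilinearity. Some term is non-zero, so we can choose one vector $e_i-e_{i'}$ for each $j$ in such a way that the chosen vectors are linearly independent. The corresponding $|R|-1$ edges contain no cycle, and therefore form the required tree.

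Conversely, suppose that a labelled tree on $R$ is given, and let $\varepsilon>0$ be rational. Let $j$ label an edge with a $+$ at $i$ and a $-$ at $i'$. Put $G_{i'j}=-1$, and give the entries outside $\{i,i'\}$ the values $\varepsilon$, $-\varepsilon$ or $0$ prescribed by $\Gamma$. Then choose $G_{ij}$ so that the column sums to zero over $R$. Fill the remaining columns with any rational entries of the right signs. As $\varepsilon\to0$, the label columns tend to the incidence vectors $e_i-e_{i'}$ of the tree. So for small $\varepsilon$ the matrix $G$ has sign pattern $\Gamma$, and the label columns are linearly independent on $R$. The multiplier $\sum_{i\in R}e_i$ eliminates all of them, and is therefore cancelling.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\begin{proof}
We may assume that $\varepsilon\le1$ is rational. The set $\R^m_+\setminus\Lambda$ is non-empty, relatively open and invariant under positive scaling. So it contains the interior of a rational simplicial cone. Write this interior as $\{\lambda\mid\lambda V_j>0\ \ \forall j\in[m]\}$, where $V$ is an invertible rational matrix, scaled so that $|V_{ij}|\le\frac12$. Let $P$ be the program
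\[
\sum_{j\in[m]}(1+\varepsilon V_{ij})\,x_j-\varepsilon y\le1\quad\forall i\in[m],\qquad x\in\{0,1\}^m,\quad y\in\{0,1\}.
\]
Choose $\lambda^*$ in the open cone with $\lambda^*\one=1$. In the row aggregated by $\lambda^*$, every $x_j$ has a coefficient larger than $1$, and the available capacity is $1+\varepsilon y\le2$. So $\sum_jx_j\le y$ is an aggregation cut.

The point $z=(\frac1m\one,\,1-\frac1m)$ violates this cut, so it is not in $\alpha\A(P)$ for any $\alpha\ge1$. It lies in $P$, because $|V_{ij}|\le\frac12\le1-\frac1m$. Finally, let $\lambda\in\Lambda$. Then $\lambda V_j\le0$ for some $j$, so $(e_j,0)$ satisfies the row aggregated by $\lambda$. The points $(e_l,1)$ for $l\ne j$ satisfy every row. The average of these $m$ points is $z$, and hence $z\in\A_\Lambda(P)$.
\end{proof}

\end{document}
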